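# On the absence of a dichotomy for approximate reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

For every finite constraint language, satisfiability is either polynomial or NP-complete, and counting models is either polynomial or #P-complete. Approximate counting, which underlies approximate reasoning, has been classified for several large families of languages, each time into a few classes. We show that no such classification covers all languages, provided that UP ⊄ BPP. This proviso holds if, for example, factoring is hard.

We prove, without any assumption, that every NP search problem with at most one solution per input is polynomial-time equivalent to approximate model counting in some finite language of unary and binary relations. Thus there is a fixed language whose approximate counting problem is equivalent to factoring integers. If UP ⊄ BPP, finite languages realize infinitely many degrees of approximate counting, and no intractable counting problem reduces to all the intractable ones.

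We also construct a language that has a randomized approximation scheme, and has a deterministic one if and only if promise-BPP equals promise-P.

## 1. Introduction

A degree of belief is a ratio of two model counts. Roth [20] used this observation to bring several methods of approximate reasoning under one computational problem. He then compared restricted languages on three tasks: deciding satisfiability, counting models, and counting them approximately. He found that a language with a linear-time satisfiability test can resist approximation even within a factor $2^{n^{1-\delta}}$. His comparison invites a complete map, giving the complexity of each task for every constraint language.

For the first two tasks the map now exists, and in each case it has two regions [5,6,12,25]. For the third there are many partial results, which repeatedly produce three regions: problems with a randomized approximation scheme, NP-hard problems, and problems equivalent to counting independent sets in bipartite graphs. The general case has remained open.

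We show that the general case is different in kind. Every search problem whose solutions are unique and efficiently checkable is equivalent to approximate counting in a suitable finite language. The equivalence holds in both directions. An approximation algorithm solves the search problem, and an algorithm for the search problem gives an approximation scheme for *all* formulae of the language.

The second direction is the main point. It is easy to express a particular computation by constraints. But the same constraints can be reassembled into other computations, and one expects the language to become NP-hard as a result. We arrange that every misuse of the constraints makes the computation a smaller share of the model count. If there are many misuses, the share can be ignored. If there are few, exhaustive search handles them.

Section 2 gives the background, and Section 3 states the results on model counting. Section 4 draws consequences for approximate reasoning and discusses related work. Section 5 describes the limits of the results. The technical proofs are in the appendix.

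## 2. The complexity of counting in a fixed language

A *language* $\Gamma$ consists of a finite domain and finitely many relations on it. A *formula* $\Sigma$ consists of a finite set of variables and a conjunction of constraints, each of which applies a relation to a tuple of variables. We write $Z_\Gamma(\Sigma)$ for its number of models and $n$ for its number of variables.

A number $M'$ approximates $M$ *within a factor* $F$ if $M/F\le M'\le FM$. The problem $\tilde\#(\Gamma)$ asks, given $\Sigma$ and $0<\varepsilon\le1$, for an approximation of $Z_\Gamma(\Sigma)$ within a factor $1+\varepsilon$. Throughout, polynomial time means polynomial in the input length and $1/\varepsilon$. A bounded-error randomized algorithm with this running time is an *FPRAS*. Reductions are polynomial-time Turing reductions, deterministic unless stated otherwise.

The main classifications known are the following. Here #BIS is the problem of counting independent sets in bipartite graphs [10], or equivalently the models of Roth's 2BPMONCNF formulae.

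- For languages on a two-element domain, $\tilde\#(\Gamma)$ is polynomial, equivalent to approximating #BIS, or NP-hard [11].
- Suppose arbitrary unary weights are available, on any finite domain. Then the problem is polynomial or #BIS-hard, and for binary constraints there are again three classes [8]. See [2] for results with fewer unary weights.
- If $\Gamma$ is the edge relation of a connected undirected graph, the problem is polynomial or #BIS-hard [14].
- For weighted independent sets in graphs of bounded degree, a sharp threshold separates the approximable cases from the NP-hard ones [7,22,24].

#BIS is not known to have an FPRAS or to be NP-hard to approximate. A subexponential approximation algorithm was found recently [19].

An *unambiguous search problem* $S$ is given by a polynomial $p$ and a polynomial-time predicate $V(x,w)$. We require that $V(x,w)$ implies $|w|=p(|x|)$, and that each $x$ has at most one such *witness* $w$. The task is to find the witness or report that there is none. The corresponding decision problems form the class UP [23]. Factoring is an example: the witness is the sorted, padded list of prime factors, which can be checked in polynomial time [1]. Inverting an injective polynomial-time function that shrinks its input at most polynomially is another.

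The *circuit acceptance problem* asks for the fraction of inputs accepted by a given Boolean circuit, within additive error $\varepsilon$. Random sampling solves it. It has a deterministic polynomial-time algorithm if and only if promise-BPP equals promise-P.

## 3. Summary of model-counting results

Table 1 places the main result beside the known classifications.

| Task | Languages | Possible complexities |
|---|---|---|
| Satisfiability | all | polynomial, NP-complete [6,25] |
| Exact counting | all | polynomial, #P-complete [5,12] |
| Approximate counting | Boolean | polynomial, #BIS-equivalent, NP-hard [11] |
| Approximate counting | all | include every unambiguous search problem |

*Table 1. Complexity of reasoning tasks in a fixed finite language.*

The domain of each language we construct has two parts, and a model of a connected formula takes all its values in one of them. The first part, $A$, is easy to count. The second part carries a computation. For a connected formula we obtain

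$$Z_\Gamma(\Sigma)=Z_A(\Sigma)\,\bigl(1+\beta(\Sigma)\bigr),\qquad 0\le\beta(\Sigma)\le 2^{-d(\Sigma)}. \tag{1}$$

Here $d(\Sigma)$ is an efficiently computable nonnegative integer, the *defect* of $\Sigma$. On the formulae that encode the search problem, $d=0$ and $\beta$ is the number of witnesses. On an arbitrary formula, $\beta$ can be computed in time $2^{O(d)}\mathrm{poly}(|\Sigma|)$ with an oracle for the search problem.

Two ideas lead to (1). First, a ratio of two easy model counts can detect that the constraints form a grid, although no single constraint can.

Second, we must prevent one missing constraint from disabling the verification and admitting exponentially many false witnesses. We therefore give each cell of the computation its own copy of the entire verification. Damage to one copy then frees only one cell.

### 3.1. Statements of results

**Theorem 3.1 (Every unambiguous search problem occurs).** *For every unambiguous search problem $S$ there is a language $\Gamma_S$ of unary and binary relations, in which every formula is satisfiable, such that the following problems are equivalent:*

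1. *$S$;*
2. *$\tilde\#(\Gamma_S)$;*
3. *for any fixed $0<\delta<1$, approximating $Z_{\Gamma_S}(\Sigma)$ within a factor $2^{n^{1-\delta}}$ when no variable occurs more than three times in $\Sigma$.*

**Theorem 3.2 (No dichotomy).** *Suppose that* UP ⊄ BPP.

1. *There are languages $\Gamma_1,\Gamma_2,\ldots$, none with an FPRAS, such that for every $i$ the problem $\tilde\#(\Gamma_{i+1})$ reduces to $\tilde\#(\Gamma_i)$, and there is no reduction in the other direction, even a randomized one.*
2. *Let $f$ be any function in* #P *without an FPRAS. There is a language $\Gamma$ without an FPRAS such that approximating $f$ has no randomized reduction to $\tilde\#(\Gamma)$.*

Part 1 excludes every classification into finitely many equivalence classes. Part 2 also excludes the weaker alternative "FPRAS or #BIS-hard", unless #BIS itself has an FPRAS.

**Theorem 3.3 (A language complete for randomization).** *There is a language $\Gamma_{\rm coin}$ of unary and binary relations such that $\tilde\#(\Gamma_{\rm coin})$ is equivalent to the circuit acceptance problem. It therefore has an FPRAS, and it has a deterministic polynomial-time algorithm if and only if promise-BPP equals promise-P.*

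In particular, a general method for derandomizing approximate model counting in finite languages would prove NEXP ⊄ P/poly, by [17].

**Corollary 3.4.** *There is a language whose approximate counting problem is equivalent to factoring. It is solvable in quantum polynomial time. It has no FPRAS unless factoring is in randomized polynomial time, and it is not NP-hard unless* NP = coNP.

**Proof.** Apply Theorem 3.1 to factoring. The quantum algorithm follows from [21]. The last assertion holds because every answer of a factoring oracle can be guessed and verified. □

## 4. Consequences for approximate reasoning

We now interpret these results for three of the techniques studied in [20].

### 4.1. Degree of belief

The *degree of belief* in a statement $\alpha$, given $\Sigma$, is the fraction of the models of $\Sigma$ that satisfy $\alpha$. We take $\alpha$ to be a conjunction of statements "variable $v$ has value $a$".

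**Theorem 4.1.** *For $\Gamma_S$-formulae, estimating a degree of belief within additive error $\varepsilon$ is equivalent to $S$. Under randomized reductions, so is generating a model within total variation distance $\varepsilon$ of uniform.*

**Proof.** On the formulae of Section A.4, the fraction of models in the second part of the domain is $1/2$ if the required witness exists, and $0$ otherwise. This fraction is the sum of a fixed number of degrees of belief about one variable. It can also be estimated from random models.

Conversely, the connected components of a formula are independent. In each component with $2^{-d}\le\varepsilon/(2n)$, discard the models in the second part. By (1), this changes the distribution by at most $\varepsilon/2$ in total.

By Lemma A.6 and the definition of $\Gamma_S$, the oracle now lets us write the distribution on each component as an explicit mixture of polynomially many simple distributions. Each of these is uniform on the solutions of a system of equations of the forms $y=y'$ and $y=0$ over bits. Both tasks are polynomial for such mixtures. □

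### 4.2. Bayesian belief networks

A formula over a domain of size $q$ defines a two-layer belief network. Each variable is a source node with the uniform prior. Each constraint is a Boolean child that is true exactly when the constraint holds. The probability that all children are true is $Z_\Gamma(\Sigma)/q^n$, so Theorem 3.1 gives the following.

**Corollary 4.2.** *For every unambiguous search problem $S$ there is a finite set of conditional probability tables with the following property. Approximating the probability that all children are true, in two-layer networks with uniform priors built from these tables, is equivalent to $S$. This holds both for unrestricted topology and for networks of in-degree at most two and out-degree at most three.*

### 4.3. Counting heuristics

Dechter and Pearl [9] proposed estimating the number of solutions of a constraint satisfaction problem by counting those of a simplified problem. Roth observed that this cannot be reliable in general. For our languages it works up to a sharp limit.

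**Proposition 4.3.** *The number of models of a connected $\Gamma_S$-formula can be approximated in polynomial time within every fixed factor greater than $\sqrt2$. Approximating it within any fixed factor strictly between $1$ and $\sqrt2$ is equivalent to $S$.*

**Proof.** By (1), $\sqrt2\,Z_A$ is within a factor $\sqrt2$ of the count. Any smaller factor distinguishes $Z_A$ from $2Z_A$, and so solves $S$ by Section A.4. The converse is part of Theorem 3.1. □

### 4.4. Related results

Ladner [18] proved that NP contains intermediate problems if P ≠ NP. Bordewich [4] proved the analogue for approximate counting among all functions in #P. The question here is whether such problems occur among finite constraint languages.

For decision problems, dichotomies are known to fail in larger frameworks, including certain fragments of existential second-order logic [13] and constraint languages on infinite domains [3]. Those results, like ours, encode computations. Ours stays within the class of languages for which the decision and exact counting dichotomies hold.

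We use three older ideas.

- An easy component of a language can hide a hard one by having many more models. This was observed for graph homomorphisms by Goldberg, Kelk and Paterson [15]. We need the two parts to tie exactly on a prescribed family of formulae.
- Placing a free value on each face of a graph makes a count sensitive to the number of faces, as in 't Hooft's diagram expansion [16].
- Local rules on a grid can simulate a machine, as in the theory of tilings [26].

## 5. Discussion

Roth showed that approximate reasoning can be much harder than deduction in the same language. The results here show that its complexity is also far more varied. A complete description of the languages with an FPRAS would have to settle the tractability of every unambiguous search problem, including factoring.

The results have three limits.

1. Theorem 3.2 assumes UP ⊄ BPP. We do not know whether NP ≠ RP suffices. Uniqueness of the witness is what keeps $\beta$ bounded in (1).
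2. Our languages contain no unary relation that selects the second part of the domain. The results therefore leave open a classification of languages that contain all singleton relations.
3. We use large domains and several relations, some of them asymmetric. One relation of higher arity would also do: take the Cartesian product of all the relations and fill unused positions with new variables. We have not treated a single graph or digraph, or weighted languages on the Boolean domain.

Classifications of approximate reasoning thus need a hypothesis on the language, as the known ones have. Finding the weakest useful hypothesis is a natural next problem.

## Appendix A. Proofs

Sections A.1–A.3 construct the languages. Section A.4 proves the hardness statements in Theorems 3.1 and 3.3, and Section A.5 gives the matching algorithms. Section A.6 proves Theorem 3.2.

### A.1. Preliminaries

We fix a finite set of unary and binary relation symbols and consider several languages that interpret them. One formula can then be read in each of these languages. A formula is *connected* if the undirected graph of its binary constraints is connected.

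The product $A\times B$ of two languages interprets every symbol coordinatewise. The sum $A+B$ takes the disjoint union of the domains and of the corresponding relations. Then

$$Z_{A\times B}(\Sigma)=Z_A(\Sigma)Z_B(\Sigma),\qquad Z_{A+B}(\Sigma)=Z_A(\Sigma)+Z_B(\Sigma), \tag{A.1}$$

where the second identity requires $\Sigma$ to be connected.

A *wiring* is a language of the following form. A value is a tuple of bits, whose coordinates we call *ports*. Each relation is a conjunction, possibly empty, of conditions of two kinds:

- a given port of one argument equals a given port of an argument (the ports are *joined*);
- a given port of an argument is $0$ (the port is *grounded*).

Given a wiring $W$ and a formula $\Sigma$, form the graph on pairs (variable, port) whose edges are the joins. Let $\kappa_W(\Sigma)$ be the number of its components that contain no grounded port. This number is computable in polynomial time. Call a function of formulae *measurable* if it is an integer linear combination of functions $\kappa_W$.

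**Lemma A.1.** *For every wiring, $Z_W=2^{\kappa_W}$. Every measurable function equals $\kappa_A-\kappa_P$ for two wirings $A$ and $P$.*

**Proof.** A model chooses one bit for each ungrounded component. Placing two wirings on disjoint sets of ports adds their functions $\kappa$. Collect the positive terms of the combination in $A$ and the negative terms in $P$. □

**Lemma A.2.** *Let $E$ be a set of binary symbols, and let $Q$ be a set of argument positions of symbols. Consider the components of the graph on the variables formed by the $E$-constraints. The number of components in which no variable occupies a position in $Q$ is measurable.*

**Proof.** Use one port, joined by the symbols in $E$ and grounded at the positions in $Q$. □

Either set may be empty. For example, $E=Q=\emptyset$ gives the number of variables.

### A.2. The defect of a formula

The binary symbols are East, North and Copy. The unary symbols are Mark and a finite set of *labels*, listed in Section A.3. One label is *corner*. For Theorem 3.3 there is also a label *coin*.

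A *block* is a component of the graph formed by the East and North constraints. A *class* is a component of the graph formed by the Copy constraints. Blocks and classes each partition the variables. A variable is *marked* if Mark is applied to it.

We read East$(u,v)$ as saying that $v$ is an eastern neighbour of $u$ and $u$ is a western neighbour of $v$, and similarly for North. In an arbitrary formula, a variable may have any number of neighbours in each direction. Let $e(\Sigma)$ count the pairs (variable, direction) for which there is no neighbour.

Define a wiring $F$ with four ports NE, NW, SE, SW and no grounding:

- East$(u,v)$ joins NE$(u)$ to NW$(v)$, and SE$(u)$ to SW$(v)$.
- North$(u,v)$ joins NE$(u)$ to SE$(v)$, and NW$(u)$ to SW$(v)$.

The other symbols impose nothing. One may picture each variable as a square, with the ports at its corners.

The defect is $d=d_1+d_2+d_3+d_4+d_5$, where

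- $d_1=n+3e-\kappa_F$;
- $d_2$ is the number of variables with no label;
- $d_3$ is the number of blocks with no variable labelled *corner*;
- $d_4$ is the number of marked variables minus the number of blocks that contain one;
- $d_5$ is the number of classes with no marked variable.

Let $c$ be the number of classes that contain a variable labelled *coin*. If that label is absent, $c=0$.

Each of $d_1,d_2,d_3$ is the sum of its values on the individual blocks. A block is *sound* if all three vanish on it.

**Lemma A.3.** *On every block, $d_1\ge0$. Equality holds if and only if East and North define two commuting permutations of the block.*

**Proof.** Compute $n$, $e$ and $\kappa_F$ within the block. Call a port *exposed* if its variable lacks a neighbour in one of the two directions in the port's name. At most $2e$ ports are exposed.

A component with no exposed port contains ports of all four kinds, because one can follow joins around the cycle NE, NW, SW, SE. There are at most $n$ such components. Hence $\kappa_F\le n+2e$, and $d_1\ge e\ge0$.

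Suppose $d_1=0$. Then $e=0$ and $\kappa_F=n$, so each component contains exactly one port of each kind. If $v$ and $v'$ are eastern neighbours of $u$, then NW$(v)$ and NW$(v')$ lie in one component, so $v=v'$. The same argument applies in the other three directions. Thus East and North define permutations $\sigma$ and $\tau$.

The component of NE$(u)$ contains SW$(\tau\sigma u)$, reached through NW$(\sigma u)$. It also contains SW$(\sigma\tau u)$, reached through SE$(\tau u)$. Hence $\sigma\tau u=\tau\sigma u$.

Conversely, for commuting permutations $e=0$, and the components are the $n$ sets

$$\{\mathrm{NE}(u),\ \mathrm{NW}(\sigma u),\ \mathrm{SE}(\tau u),\ \mathrm{SW}(\sigma\tau u)\}.\qquad\square$$

**Lemma A.4.** *The functions $d$ and $c$ are measurable and nonnegative. At most $d$ classes are disjoint from all sound blocks.*

**Proof.** Apart from $\kappa_F$, every term is an integer combination of the quantities in Lemma A.2. For instance, the number of blocks containing a marked variable is the number of all blocks minus the number containing none. Nonnegativity of $d_1$ is Lemma A.3, and that of the other terms is clear.

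There are at most $d_1+d_2+d_3$ unsound blocks. Since $d_4$ counts the marked variables beyond the first in each block, the unsound blocks contain at most $d_1+d_2+d_3+d_4$ marked variables. A class disjoint from all sound blocks either contains one of these variables or is one of the $d_5$ classes with no marked variable. □

### A.3. The computing language

We treat both constructions together. Let $V(x,r,w)$ be a polynomial-time predicate that holds for at most one $w$ for each pair $(x,r)$. The *oracle* returns that $w$, or reports that there is none.

- For Theorem 3.1, $V$ requires $r$ to be empty and $w$ to be the witness of $x$ in $S$. The oracle is $S$.
- For Theorem 3.3, $V$ requires $w$ to be empty and $x$ to encode a circuit with $|r|$ inputs that accepts $r$. The oracle is computable in polynomial time.

Write $x$, $r$ and $w$ in three disjoint two-letter alphabets. Together with a blank $\square$, these give seven *input letters*. A word is *good* if it has the form $xrw\square^t$ and $V(x,r,w)$ holds.

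Choose a deterministic one-tape machine $M$ that stays within the cells of its input and can sense the first and last cell. It checks the form of the entire input and evaluates $V$, rejecting if it runs out of space. Once halted, it repeats its configuration. Thus $M$ accepts only good words. Moreover, there are polynomials $t,h\ge1$ such that $M$ accepts every good word $xrw\square^{t(\ell)}$ within $h(\ell)$ steps, where $\ell=|xrw|$.

We use four kinds of *tiles*:

- a *corner* tile;
- a *wall* tile;
- a *floor* tile for each input letter;
- a *work* tile for each tape letter of $M$, with or without a state of $M$.

A *picture* is a placement of tiles on $\mathbb Z^2$ obeying these rules.

1. The tiles above and below a corner or wall tile are corner or wall tiles. The tiles to the left and right of a corner or floor tile are corner or floor tiles. No corner or floor tile is directly above another such tile.
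2. A work tile directly above a floor tile carries the same letter. It carries the initial state if its left neighbour is a wall, and no state otherwise.
3. A work tile directly above a work tile is determined from the row below by one step of $M$, with walls marking the ends of the tape.
4. A work tile directly below a floor tile carries either the accepting state or no state.

The rules at a position depend only on the $5\times5$ window centred there. In rule 3, fix the result arbitrarily for windows that do not arise in a computation.

Define a language $C$ whose values are the $5\times5$ arrays of tiles that satisfy the rules at their centre. East and North require two arrays to agree on their overlap after a unit shift in the corresponding direction. Copy is equality, and Mark imposes nothing. The labels restrict the central tile as follows.

| Label | Central tile |
|---|---|
| *corner*, *wall*, *work* | any tile of that kind |
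| an input letter | the floor tile of that letter |
| *guess* | a floor tile of either letter used for $w$ |
| *coin* (Theorem 3.3 only) | a floor tile of either letter used for $r$ |

Let $K$ be the size of the domain of $C$.

**Lemma A.5.** *Let $B$ be a sound block, and prescribe the central tile of each variable of $B$ labelled coin. The East, North and label constraints on $B$ then have at most one model in $C$. With the oracle, one can find it or establish its absence in polynomial time.*

**Proof.** Let $\sigma,\tau$ be the permutations given by Lemma A.3, and choose a variable $o\in B$ labelled *corner*. The map $(i,j)\mapsto\sigma^i\tau^jo$ takes $\mathbb Z^2$ onto $B$. It has a horizontal period $a\le|B|$ and a vertical period $b\le|B|$.

Lift a model along this map. Since neighbouring arrays agree on their overlaps, the central tiles form a picture, and each array is the corresponding window of that picture. The picture therefore determines the model.

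There is a corner at every point of $a\mathbb Z\times b\mathbb Z$. By rule 1, complete columns of walls and corners, and complete rows of floors and corners, divide the picture into finite *rooms*. A nonempty room consists of a floor word between two such columns, together with the one or more rows of work tiles above it. Every variable has a label, and each label determines the kind of its tile. Hence the labels determine the rooms.

By rules 2 and 3, the work rows of a room are the successive configurations of $M$ on its floor word. By rule 4, $M$ accepts. The floor word is therefore a good word $xrw\square^t$. The labels and the prescribed coins determine all its letters except possibly those of $w$. Uniqueness of the witness determines $w$. So the whole picture is determined.

For the algorithm, read the rooms from the labels in one $a\times b$ period. In each room, ask the oracle for $w$ and run $M$. Then test the resulting assignment against the constraints. If any step fails, there is no model. □

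Let $\rho\in\{0,1\}^c$ choose a letter for each class containing a variable labelled *coin*. Let $N(\rho)$ be the number of $C$-models of $\Sigma$ in which these classes show the chosen letters. Since Copy is equality, $Z_C(\Sigma)=\sum_\rho N(\rho)$.

**Lemma A.6.** *For every formula and every $\rho$, we have $N(\rho)\le K^d$. With the oracle, these models can be listed in time $K^d\,\mathrm{poly}(|\Sigma|)$.*

**Proof.** Apply Lemma A.5 to every sound block. If one has no model, then $N(\rho)=0$. Otherwise each class that meets a sound block has at most one possible value. By Lemma A.4, at most $d$ classes remain. Try all assignments to them and check all constraints. □

We can now define the language. Choose an integer $k$ with $2^k\ge2K$. By Lemmas A.1 and A.4 there are wirings $A$ and $P$ with

$$\kappa_A-\kappa_P=kd+c.$$

Put

$$\Gamma=A+(P\times C).$$

For connected $\Sigma$, (A.1) gives

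$$Z_\Gamma(\Sigma)=2^{\kappa_A}(1+\beta),\qquad \beta=2^{-kd-c}\sum_\rho N(\rho). \tag{A.2}$$

Lemma A.6 gives $\beta\le(K/2^k)^d\le2^{-d}$, which proves (1).

Finally, add to $\Gamma$ the equality relation on its whole domain. Equality constraints can be removed by merging variables, and we always do this before computing $d$ or applying (A.2). The resulting languages, for the two choices of $V$, are $\Gamma_S$ and $\Gamma_{\rm coin}$. Every formula is satisfied by giving each variable the all-zero value of $A$.

### A.4. Hardness

A *pattern* is a word $xrw$ in which some letters of $r$ may be replaced by *coin* and some letters of $w$ by *guess*. A *completion* fills these positions with letters of the appropriate alphabets.

**Lemma A.7.** *From a pattern one can construct in polynomial time a connected formula $\Sigma$ such that $d=0$, $c$ is the number of coin positions, and $Z_C(\Sigma)$ is the number of completions satisfying $V$.*

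**Proof.** Let $\ell$ be the length of the pattern, and put $a=\ell+t(\ell)+1$ and $b=h(\ell)+2$. Take a variable for each cell of the torus $\mathbb Z_a\times\mathbb Z_b$, with the natural East and North constraints. Label $(0,0)$ with *corner* and the rest of column $0$ with *wall*. Label the rest of row $0$ with the pattern followed by blanks, and all other cells with *work*.

The $C$-models of this formula correspond to the periodic pictures with these labels. The $h(\ell)+1$ work rows hold the configurations of $M$ at times $0,\ldots,h(\ell)$. There is therefore one model for each completion satisfying $V$.

Number the cells $1,\ldots,m$, where $m=ab$. Take $m$ copies of the torus. Join corresponding cells of consecutive copies by Copy constraints, and mark cell $i$ in copy $i$. The resulting formula is connected and has the same number of $C$-models as one torus.

Its blocks are the $m$ copies, and each is sound by Lemma A.3 and the labelling. Each class consists of the $m$ copies of one cell, so $c$ is as claimed. Every block and every class contains exactly one marked variable. Hence $d=0$. □

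**Proof of Theorem 3.1, reduction of (1) to (3).** Given $x$ and a string $u$, use the pattern consisting of $x$, then $u$ in the witness alphabet, then $p(|x|)-|u|$ positions labelled *guess*. By Lemma A.7 and (A.2), the formula has $2^{\kappa_A+1}$ models if $x$ has a witness beginning with $u$, and $2^{\kappa_A}$ otherwise. The exponent $\kappa_A$ is known.

To bound occurrences we copy variables, as in [20]. Replace each occurrence of a variable by a new variable, and connect the replacements by a path of equality constraints. The count is unchanged, and each variable now occurs at most three times.

Suppose this formula has $n_0$ variables. Take $s>(2n_0)^{1/\delta}$ disjoint copies of it. The two possible counts now differ by a factor $2^s$, and $2(sn_0)^{1-\delta}<s$. An approximation within $2^{(sn_0)^{1-\delta}}$ therefore distinguishes them. Start with $u$ empty and extend it one bit at a time to solve $S$. □

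**Proof of Theorem 3.3, hardness.** Given a circuit $x$, use the pattern consisting of $x$ followed by one *coin* for each input of the circuit. By Lemma A.7 and (A.2), $\beta$ is the acceptance probability. Since $1+\beta\le2$, approximating $Z_\Gamma$ within a factor $1+\varepsilon/2$ determines $\beta$ within additive error $\varepsilon$. □

### A.5. Positive results

Let $\Sigma$ be an arbitrary formula on $n$ variables, and put $\eta=\varepsilon/(2n)$. Remove the equality constraints and split the formula into its at most $n$ connected components. The model count is the product of their counts.

It suffices to estimate $\beta$ in each component by a number in $[0,1]$ with additive error at most $\eta$. Indeed, (A.2) then gives each count within a factor $1+\eta$, and

$$(1+\eta)^n\le e^{\varepsilon/2}\le1+\varepsilon.$$

Compute the defect of each component. If $2^{-d}\le\eta$, use the estimate $0$. In every remaining component,

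$$K^d<(2n/\varepsilon)^{\log_2K},$$

so the algorithm of Lemma A.6 runs in polynomial time.

**Proof of Theorem 3.1, concluded.** Here $c=0$. In each remaining component, Lemma A.6 computes $Z_C$, and hence $\beta$, exactly with an oracle for $S$. This reduces (2) to (1). Problem (3) reduces to (2) by taking $\varepsilon=1$, and Section A.4 closes the cycle. □

**Proof of Theorem 3.3, concluded.** For each remaining component, consider the following experiment. Choose $\rho\in\{0,1\}^c$ and an integer $0\le j<2^{kd}$ uniformly. Compute $N(\rho)$, and accept if $j<N(\rho)$.

Since $N(\rho)\le K^d\le2^{kd}$, the acceptance probability is exactly $\beta$, by (A.2). The oracle is now polynomial-time computable, so a circuit performing the experiment can be constructed in polynomial time. One call to the circuit acceptance problem estimates $\beta$ within $\eta$. □

### A.6. Intermediate problems

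The last step is Ladner's delayed diagonalization [18], applied to randomized algorithms. Call a problem *hard* if it has no bounded-error randomized polynomial-time algorithm.

**Lemma A.8.** *Let $S$ be a hard unambiguous search problem. Let $\Pi$ be a hard problem that is either an unambiguous search problem or the approximation problem of a function in* #P. *There is a hard unambiguous search problem $S'$ that reduces to $S$ and to which $\Pi$ has no randomized reduction.*

**Proof.** We define a nondecreasing function $g$, with $g(m)$ computable in time polynomial in $m$. The problem $S'$ agrees with $S$ on inputs $x$ with $g(|x|)$ even, and has no witness on other inputs. It is then an unambiguous search problem that reduces to $S$.

Enumerate the randomized oracle machines $M_0,M_1,\ldots$ with explicit polynomial time bounds. Say that a machine *fails* on an input if it answers correctly with probability less than $2/3$. The requirements are:

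- $R_{2i}$: the machine $M_i$, with an empty oracle, fails on some input of $S'$.
- $R_{2i+1}$: the machine $M_i$, with oracle $S'$, fails on some input of $\Pi$.

Failure on a given input can be decided by exhaustive computation, using finitely many values of $g$.

Set $g(0)=0$. To define $g(m+1)$, search through the inputs in order for one that establishes $R_{g(m)}$. Stop after $m$ steps, or when a value of $g$ at an argument greater than $m$ is needed. Put $g(m+1)=g(m)+1$ if the search succeeds, and $g(m+1)=g(m)$ otherwise.

Suppose $g$ is eventually equal to $j$. Then $R_j$ is false, since otherwise the search would eventually succeed.

- If $j$ is even, $S'$ has a randomized polynomial-time algorithm and differs from $S$ on only finitely many inputs. This contradicts the hardness of $S$.
- If $j$ is odd, only finitely many inputs of $S'$ have witnesses, and $\Pi$ has a randomized reduction to $S'$. This contradicts the hardness of $\Pi$.

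Hence $g$ is unbounded, and all requirements hold. □

**Proof of Theorem 3.2.** Since UP ⊄ BPP, there is a hard unambiguous search problem $S_1$.

For part 1, obtain $S_{i+1}$ from Lemma A.8 with $S=\Pi=S_i$, and take $\Gamma_i=\Gamma_{S_i}$. For part 2, apply the lemma with $S=S_1$ and with $\Pi$ the problem of approximating $f$, and take $\Gamma=\Gamma_{S'}$. In both cases Theorem 3.1 transfers the conclusions from the search problems to the languages. □
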